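# How Many Casting Votes Does It Take to Control an Election?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chair who may resolve pairwise ties non-transitively can elect candidates whom no single casting vote would elect. We ask how many linear orders, deciding each tie by majority, recover all of this power. Copying an arbitrary tie-breaking function on $m$ candidates can take $\Theta(m/\log m)$ orders. We prove that three orders suffice for Copeland, whichever pairs are tied. They reproduce every candidate's score exactly and can be found in polynomial time. In particular, every tournament score sequence arises from three voters. For second order Copeland, $m^{\Omega(1)}$ orders can be necessary. For rules that hold pairwise contests and eliminate a candidate after at most $r$ defeats, the worst-case number is three when $r=2$ and $\Theta(r/\log r)$ in general, however large $m$ is.

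## 1 INTRODUCTION

The usual way to settle a tied contest is a casting vote: the chair ranks the candidates, and the higher one wins. Mattei, Narodytska and Walsh [11] studied how a chair can control an election by breaking ties, and observed that a ranking is sometimes too weak. Under Copeland, and in a Cup where a candidate appears twice, the chair's favourite may win only if three ties are broken in a cycle.

Their examples compare one linear order with an arbitrary choice on every tied pair. There is a natural scale between these extremes. Ties can be referred to a *panel* of $k$ members, each of whom holds a linear order, with the majority deciding. Equivalently, a rule book can list $k$ criteria and award a tie to the side that is ahead on most of them. Such a rule looks far more constrained than a free choice, since it is described by $k$ rankings in place of up to $\binom m2$ separate decisions. How large can a panel be before it offers every opportunity for control that a free choice does?

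Classical results give an upper bound. McGarvey [12] showed that every oriented graph is a majority relation. Stearns [13] and Erdős and Moser [7] showed that tournaments on $m$ vertices need $\Theta(m/\log m)$ voters in the worst case. Small electorates are very limited: three voters already miss a tournament on eight vertices (see Bachmeier et al. [3], and Chindelevitch and Harutyunyan [5] for recent work). A panel, however, needs to reproduce only the outcome of the election.

Three other pieces of work are close to ours. Thomassé and Charbit proved that a finite oriented graph can be reoriented, keeping all out-degrees, so that its vertices split into two acyclic sets [4, 6]. This does not bound the size of a panel, as the arcs between the two sets are unrestricted. Gutin, Nielsen, Yeo and Zhou [9] proved that a majority of three orders can agree with every arc of an oriented graph whose total degrees are at most four. Finally, a recent preprint [14, Section 10] conjectures that every tournament score sequence comes from three voters who are unanimous on no pair. It notes one consequence: every Copeland ranking attainable with an odd number of voters would be attainable with three.

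We show that, for Copeland, a panel of three is as powerful as any tie-breaking function. More exactly, every out-degree vector of an orientation of any graph is produced by three orders. The case of the complete graph proves the consequence noted in [14]. Our orders may be unanimous on some pairs, so we do not settle the conjecture itself. For second order Copeland, we show that the panel may need polynomial size.

We then turn to elimination rules. Three orders suffice for every form of double elimination. When candidates leave after at most $r$ defeats, $O(r/\log r)$ orders suffice, and some Cups need this many. The proof extends the Erdős–Moser bound from tournaments to oriented graphs of bounded in-degree and arbitrary size.

## 2 FORMAL BACKGROUND

An election has $m$ candidates and a profile of linear orders over them. One candidate *beats* another if a strict majority of voters prefer it. The pairs in which neither beats the other are the edges of the *tie graph* $G$. By McGarvey's theorem, every pattern of wins and ties comes from some profile, so we describe elections by such patterns. All graphs are finite and simple. An arc $u\to v$ means that $u$ wins against $v$.

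A *tie-breaking function* is an orientation of $G$. A *panel* of size $k$ is a list of $k$ linear orders, and it gives each tie to the candidate whom most of these orders rank higher. The size is odd except in Theorem 1(b). A panel *induces* an oriented graph $D$ if its majority agrees with every arc of $D$. Nothing is required on non-adjacent pairs. Adding an order and its reverse changes no result, so larger panels can imitate smaller ones of the same parity.

We consider the following rules.

**Copeland:** Pairwise ties are broken first, as in [11]. A candidate's score is then its number of wins, and the co-winners have the highest score.

**Second order Copeland:** Pairwise ties are again broken first. A candidate's second order score is the sum of the scores of those it wins against. The co-winners are the Copeland co-winners with the highest second order score.

**Elimination with $r$ lives:** A finite sequence of pairwise contests is held. The results so far determine the next contest, when to stop, and the winner. A candidate who has lost $r$ contests plays in no more. Double elimination has two lives. A Cup in which each candidate labels at most $r$ leaves has $r$ lives, ignoring matches between two copies of one candidate.

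We say that a candidate $p$ is *elected* if it is a co-winner, since the chair can then choose it. A size $k$ *suffices* for a rule if, in every election, each candidate elected by some tie-breaking function is also elected by some panel of size $k$.

We use two standard probabilistic facts [2]. By Chernoff's bound, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. By the Local Lemma, finitely many events can all be avoided if each has probability at most $\beta$, each is mutually independent of all but at most $\Delta$ others, and $e\beta(\Delta+1)\le1$.

## 3 BREAKING TIES IN A ROUND ROBIN

### 3.1 Copeland

One order does not suffice for Copeland [11]. For a small example, let $a,b,c$ be mutually tied. Let $p$ beat these three, let each of them beat $d$ and $e$, let $d$ and $e$ beat $p$, and let $d$ beat $e$. Breaking the ties in a cycle elects $p$ with score 3. Any linear order gives one of $a,b,c$ a score of 4.

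**Theorem 1.** *Let $G$ be any graph on $m$ vertices.*

*(a) For every orientation of $G$, there is a panel of three orders under which each vertex wins exactly as many edges of $G$ as in that orientation.*

*(b) Suppose edges may also be left as draws, worth half a point to each end. Every resulting score vector is produced by four orders, with a 2–2 split counting as a draw.*

*In both cases the orders can be found with $O(m^3)$ arithmetic operations.*

We let a vertex with too few points climb through the orders, one order at a time. The difficulty is that many vertices may gather at the same place, so that a small move wins several edges at once. We arrange that whenever two vertices are climbing in the same order, the remaining orders already decide their contest. The termination proof uses the gap argument familiar from push–relabel flow algorithms [8].

**Proof.** Put $k=3$ and $\delta=1$ in case (a), and $k=4$ and $\delta=\frac12$ in case (b). Assume $m\ge2$, name the vertices $0,\dots,m-1$, and let $\tau(v)$ be the target score of $v$. Put $L=2m$.

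Define a path $h(0),h(1),\dots$ in $\mathbb Z^k$. It starts at the origin, takes $L$ unit steps in coordinate 0, then $L$ in coordinate 1, and so on cyclically. Thus, if $t=(kq+i)L+\rho$ with $0\le i<k$ and $0\le\rho<L$,

$$
h_j(t)=\begin{cases}(q+1)L & j<i,\\ qL+\rho & j=i,\\ qL & j>i.\end{cases}
$$

We call $q$ the *lap* and $i$ the *direction* at time $t$.

Give each vertex $v$ its own integer clock $t_v\ge0$, and put

$$x_j(v)=2v+h_j(t_v).$$

Order $j$ ranks the vertices by decreasing $x_j$, with equal values ranked by name. Let $s(v)$ be the score of $v$ on $G$ under these $k$ orders.

*Claim 1. Increasing $t_u$ by one changes the result of at most one edge. Such a change moves $\delta$ points to $u$ from the other end.*

Let $i$ be the direction of $u$ before the step. Only $x_i(u)$ changes, say from $a$ to $a+1$. So only order $i$ changes, and only through $u$ overtaking vertices $w$ with $x_i(w)\in\{a,a+1\}$.

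Suppose $w$ also has direction $i$, and let $q_u,q_w$ be the two laps. For every $j\ne i$,

$$x_j(u)-x_j(w)=(q_u-q_w)L+2(u-w).$$

This does not depend on $j$, and it is nonzero because $0<|2(u-w)|<L$. The other $k-1>k/2$ orders therefore agree on the pair, and its result does not change.

Suppose instead that $w$ has another direction. Then $x_i(w)\equiv2w\pmod L$. Only one of $a$ and $a+1$ is even, and its residue modulo $L$ determines $w$. So at most one such vertex is overtaken. One changed vote moves either no points or $\delta$ points, which proves the claim.

*Claim 2. If $t_u\ge t_w+kL$, every order ranks $u$ above $w$.*

Each $h_j$ is nondecreasing and satisfies $h_j(t+kL)=h_j(t)+L$. Hence $x_j(u)-x_j(w)\ge L+2(u-w)>0$.

*The algorithm.* Start all clocks at zero. While some vertex $u$ has $s(u)<\tau(u)$, increase $t_u$ by one. Scores and targets both sum to the number of edges, so $s=\tau$ if the algorithm stops.

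Scores and targets are multiples of $\delta$. By Claim 1, a vertex gains points only in its own steps, and at most $\delta$ in each. Thus, at all times,

$$t_v>0\quad\Longrightarrow\quad s(v)\le\tau(v).\tag{1}$$

Suppose that at some moment $s(u)<\tau(u)$ and $t_u\ge kL(m-1)$. Some other vertex is above its target, and by (1) its clock is zero. When the clocks are sorted, two consecutive values between $0$ and $t_u$ therefore differ by at least $kL$. Let $S$ be the set of vertices above this gap, so that $u\in S$.

By Claim 2, the members of $S$ collect all the points on all edges that meet $S$. No outcome gives them more, so $\sum_{v\in S}s(v)\ge\sum_{v\in S}\tau(v)$. But (1) gives $s(v)\le\tau(v)$ throughout $S$, and the inequality is strict at $u$. This is a contradiction.

Hence no clock exceeds $kL(m-1)$, and there are $O(m^3)$ steps. The proof of Claim 1 identifies the only edge that a step can change. Updating the scores and the list of vertices below target therefore takes $O(1)$ operations per step. ∎

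Both sizes are best possible for their parity. One order cannot give each vertex of a triangle one point. For (b), take $K_{3,3}$ with target $\frac12$ for each $a_i$ on one side and $\frac52$ for each $b_i$ on the other. The draws must form a perfect matching, say the edges $a_ib_i$, and the $b$'s must win all other edges. With two orders these wins are unanimous, and one order has $a_i\succ b_i$ and $a_j\succ b_j$ for some $i\ne j$. That order would contain the cycle $a_i\succ b_i\succ a_j\succ b_j\succ a_i$.

Taking $G$ to be complete gives the following.

**Corollary 1.** *Every tournament score sequence is the score sequence of the majority tournament of three voters.*

For control we need arbitrary $G$, since the panel cannot alter pairs that the voters have decided.

**Corollary 2.** *Three orders suffice for Copeland. In polynomial time, we can find a panel of three that elects $p$, or determine that no tie-breaking function does.*

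**Proof.** We may assume that $p$ wins all its own ties. This fixes the score of $p$ and caps the number of ties each other candidate may win. Assigning the edges of $G-p$ to their ends within these caps is a flow problem (compare [11]). If it is feasible, apply Theorem 1(a) to the resulting orientation of $G-p$, and put $p$ first in all three orders. ∎

This panel also unanimously prefers $p$ to any other co-winner.

Simple majority is not essential. Suppose a committee decides each tie by a family of *winning coalitions*, which is closed under supersets and contains exactly one of each coalition and its complement. Weighted voting without deadlocks is an example. A *dictator* is a member who forms a winning coalition alone.

**Corollary 3.** *Under Copeland, every such committee without a dictator can elect, by a suitable choice of linear orders, every candidate whom some tie-breaking function elects.*

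**Proof.** We use the three-way partition familiar from proofs of Arrow's theorem. A minimal winning coalition has at least two members. Split it into two nonempty parts, and let its complement be a third part. Each part is losing, so the union of any two is winning. Give each part one of the orders from Corollary 2. ∎

These committees therefore have only two levels of power under Copeland: that of one casting vote, and that of a free choice on every tie.

### 3.2 Second order Copeland

Second order Copeland depends on just one more number per candidate. Nevertheless, no fixed size suffices.

**Theorem 2.** *For infinitely many $m$, there is a second order Copeland election with $m$ candidates in which some tie-breaking function elects $p$, but no panel of size less than $m^{1/50}$ does.*

We make the tie-breaking function record which points lie below which lines. That point–halfplane relations can have polynomially small discrepancy is due to Hatami, Hosseini and Lovett [10], with sharper bounds by Ahmed, Cheung, Hatami and Sareen [1]. Lemma 1 gives a direct proof of the weaker estimate that we need.

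Fix an integer $A\ge2$. All coordinates and coefficients below are integers.

- The *lines* are the $A^5$ functions $\ell(x)=ax+b$ with $1\le a\le A$ and $1\le b\le A^4$.
- The *points* are the $4A^7$ pairs $(x,y)$ with $1\le x\le A^3$ and $-A^4<y\le3A^4$.

Put $K(j)=1$ for $0\le j<A^2$, $K(j)=-1$ for $-A^2\le j<0$, and $K(j)=0$ otherwise. Let $M$ be the matrix with entries

$$M(\ell,(x,y))=K(\ell(x)-y).$$

The oriented graph $D_A$ has an arc from the line to the point for each entry $1$, and from the point to the line for each entry $-1$. The range of $y$ contains every integer within $A^2$ of any value $\ell(x)$. So each line meets $2A^5$ arcs, and there are $2A^{10}$ arcs in all.

**Lemma 1.** *Every panel that induces $D_A$ has size $\Omega(\sqrt A/\log A)$.*

**Proof.** We first bound the spectral norm of $M$. Put $J_g(c)=\sum_{x=1}^{A^3}K(c+gx)$. For lines $\ell=ax+b$ and $\ell'=a'x+b'$,

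$$(MM^{\mathsf T})(\ell,\ell')=\sum_jK(j)\,J_{a'-a}(j+b'-b).$$

We have $\sum_c|J_0(c)|=2A^5$.

Now let $0<|g|<A$, and let $I$ be the support of $K$. At most $A^4+2A^2\le2A^4$ values of $c$ have $J_g(c)\ne0$. Suppose neither end of the progression $c+g,\dots,c+gA^3$ lies in $I$. Then the progression either misses $I$ or contains every member of $I$ in its residue class modulo $|g|$. The two halves of $I$ have equal length, so $|J_g(c)|\le1$. There are at most $4A^2$ other values of $c$, and each has $|J_g(c)|\le A^2$. Thus $\sum_c|J_g(c)|\le6A^4$.

Each row of $MM^{\mathsf T}$ therefore has absolute sum at most $2A^2(2A^5+A\cdot6A^4)=16A^7$. Hence $\|M\|\le4A^{7/2}$.

The *advantage* of a linear order is the number of arcs it agrees with minus the number it opposes. Cut the order into two nearly equal intervals, cut each again, and continue. After $H=\lceil\log_2(A^5+4A^7)\rceil$ levels, each pair has been separated exactly once.

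The line–point pairs separated at one level form rectangles $R\times Q$, where $R$ holds the lines in one half of an interval and $Q$ holds the points in the other half. Each rectangle contributes at most $\|M\|\sqrt{|R||Q|}$ to the advantage. The sets $R$ are disjoint, as are the sets $Q$. By Cauchy–Schwarz, one level contributes at most $\|M\|\sqrt{A^5\cdot4A^7}\le8A^{19/2}$.

If $k$ orders induce $D_A$, their advantages sum to at least the number of arcs. So $8kHA^{19/2}\ge2A^{10}$, that is, $k\ge\sqrt A/(4H)$. ∎

**Lemma 2.** *Let $D'$ be an orientation of the underlying graph of $D_A$. Suppose each vertex has the same out-degree in both, and each line has the same sum of $x$-coordinates over its out-neighbours. Then $D'=D_A$.*

**Proof.** Consider

$$\Phi(D')=\sum_{\ell\to(x,y)\text{ in }D'}\left(\ell(x)-y+\tfrac12\right).$$

The terms $ax$ are fixed in total by the sums of $x$-coordinates. The terms $b+\frac12$ are fixed by the out-degrees of the lines, and the terms $y$ by the in-degrees of the points. So $\Phi(D')=\Phi(D_A)$. Among all possible summands, $D_A$ includes exactly the positive ones, and none is zero. It is therefore the only maximizer of $\Phi$. ∎

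**Proof of Theorem 2.** We build an election in which $D_A$ is the only tie-breaking function that elects $p$.

The *core* candidates are the lines, the points, a *rival* $r_v$ for each point $v$, and $p$. Let $n=O(A^7)$ be their number. The tied pairs are exactly the pairs adjacent in $D_A$. Candidate $p$ loses to all lines and points. Rival $r_v$ beats $v$ and loses to all other lines and points. The remaining core pairs are decided arbitrarily. We call $p$, the lines and the rivals *contenders*. During the construction, all scores are computed with ties broken by $D_A$.

Add $5n$ fillers, each beating at most $5n/2$ other fillers. Let each core candidate beat just enough fillers, and lose to the rest, that contenders have score $4n$ and the point $(x,y)$ has score $n+x\le2n$. Fillers then have score at most $7n/2$. The following property holds.

> (∗) The number $N$ of candidates is even, and at most $N/2$ are contenders. The contenders share a score $S>N/2$, and all other scores are below $S$.

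We next equalize the contenders' second order scores. Given a contender $u$, choose a set $X$ of $N/2$ candidates containing $u$ and no other contender. Add two candidates $f$ and $g$, with $f$ beating $g$. Members of $X$ beat $f$ and lose to $g$. The other old candidates beat $g$ and lose to $f$.

Every old score rises by one, while $f$ and $g$ have scores $N/2+1$ and $N/2$. So (∗) still holds. The second order score of $u$ rises by $S+N/2+1$, and that of each other contender by $S+N/2$. Second order scores were initially at most $36n^2$, so at most $36n^3$ such operations make them equal for all contenders.

The final election has $m=O(A^{21})$ candidates. The point $(x,y)$ has score $c+x$, with $c$ the same for all points. Every contender, including $p$, is elected by $D_A$.

Now suppose that $D'$ elects $p$. Only lines and points can have different scores under $D'$ and $D_A$. So both scores of $p$ are unchanged.

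No line can have gained points, as its score would exceed that of $p$. No point $v$ can have gained, as $r_v$ would then equal $p$ in score and exceed it in second order score. The total score is fixed, so every score is unchanged.

It follows that the second order score of a line changes by exactly the change in the sum of $x$-coordinates over the ties it wins. None of these changes is positive, since $p$ is elected. They add up to zero, since each point loses as many ties as before. So all are zero, and $D'=D_A$ by Lemma 2.

By Lemma 1, a panel electing $p$ has size $\Omega(\sqrt A/\log A)$. This exceeds $m^{1/50}$ for large $A$. ∎

## 4 BREAKING TIES IN ELIMINATION RULES

Run an elimination rule with some tie-breaking function. Its *record* is the oriented graph with an arc $u\to v$ whenever $u$ won a tied contest against $v$. A panel that induces the record produces the same run, by induction on the contests. With $r$ lives, the record has in-degrees at most $r$. Its out-degrees may be arbitrarily large.

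### 4.1 Two lives

With one life the record is acyclic, so one order suffices, as noted for Cups in [11]. With two lives we insert candidates into three orders one at a time, as Gutin et al. [9] do for graphs of total degree at most four. We handle unbounded degrees by keeping all candidates in a plane.

**Theorem 3.** *Three orders suffice for every elimination rule with two lives.*

**Proof.** Let $D$ be a record. We first show that every nonempty set $S$ of candidates has a member with at most one out-neighbour in $S$. This is clear if $S$ spans no arc. Otherwise, consider the last tied contest between two members of $S$. Its winner had lost at most once, and so has at most one in-neighbour in $S$. Thus $S$ spans at most $2|S|-1$ arcs, and the assertion follows.

We place the candidates in the plane $x_1+x_2+x_3=0$ so that no two agree in any coordinate, and the tail of each arc is larger than its head in two coordinates. The three coordinates then give the panel.

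Remove a candidate $v$ with at most one out-neighbour, and place the rest by induction. If $v$ has no out-neighbour, put it at $(-B,-B,2B)$ for large $B$. If it has no in-neighbour, put it at $(B,B,-2B)$.

Otherwise, translate the plane so that the out-neighbour $z$ is at the origin. Let $a$ and $b$ be the in-neighbours, with $a=b$ if there is only one. Each has a positive coordinate. Up to a permutation of coordinates, there are two cases.

- *They share a positive coordinate, say $a_1,b_1>0$.* Put $v=(\varepsilon,B,-B-\varepsilon)$, with $\varepsilon>0$ small and $B$ large. Then $v$ exceeds $z$ in coordinates 1 and 2. Both $a$ and $b$ exceed $v$ in coordinates 1 and 3.

- *They share none, say $a_1>0>b_1$ and $b_2>0>a_2$.* Put $v=(a_1-\varepsilon,\ b_2-\varepsilon,\ 2\varepsilon-a_1-b_2)$, with $\varepsilon>0$ small. Again $v$ exceeds $z$ in coordinates 1 and 2. Also $a_1>v_1$ and $b_2>v_2$. Finally, $a_3-v_3=b_2-a_2-2\varepsilon>0$ and $b_3-v_3=a_1-b_1-2\varepsilon>0$.

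All the required inequalities are strict. A small move of $v$ within the plane therefore makes its coordinates differ from those of all other candidates. ∎

The proof of Corollary 3 now applies to rules with two lives as well.

### 4.2 More lives

Splitting a record into stars gives a panel of size $O(r)$. We can save a logarithmic factor, and no more.

**Theorem 4.** *For $r\ge2$, every oriented graph with in-degrees at most $r$ is induced by a panel of size $O(r/\log r)$. Hence this size suffices for every elimination rule with $r$ lives.*

We adapt the bilevel graphs of Erdős and Moser [7]. A *system* in an oriented graph is a list $(X_1,Y_1),\dots,(X_q,Y_q)$ of pairwise disjoint vertex sets such that, for each $c$, there is no arc from $Y_c$ to $X_c$. It *covers* the arcs from $X_c$ to $Y_c$.

Let $Z$ hold the remaining vertices. Fix an order within each set, and write a bar for its reverse. The two orders

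$$X_1Y_1\cdots X_qY_qZ\qquad\text{and}\qquad \bar Z\,\bar X_q\bar Y_q\cdots\bar X_1\bar Y_1$$

both agree with every covered arc, and they cancel on every other arc. So if $t$ systems cover all the arcs that oppose some linear order, a panel of size $2t+1$ induces the graph.

Erdős and Moser use large complete bipartite subgraphs, which a sparse graph need not contain. We choose the sets $Y_c$ at random and let each remaining vertex pick the one that suits it best.

**Lemma 3.** *Let $d$ be sufficiently large. Consider an oriented graph with in-degrees at most $d$ and out-degrees at most $d^3$. Let $F$ be an acyclic set of its arcs, with at most $d$ leaving each vertex. Then $O(d/\log d)$ systems cover $F$.*

**Proof.** Put $\lambda=(\ln d)/14$, $q=\lceil d/\lambda\rceil$ and $\theta=1/(2q)$. For large $d$ we have $\lambda\ge1$ and $\lambda/(4d)\le\theta\le\lambda/(2d)$.

We build one system in each of $16q$ independent rounds. In a round, each vertex independently receives one of the colours $1,\dots,q$, each with probability $\theta$, or stays uncoloured with probability $\frac12$. Let $Y_c$ be the class of colour $c$.

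An uncoloured vertex considers the colours absent from its in-neighbours. If there are any, it joins $X_c$ for the one that covers the most of its still uncovered outgoing arcs in $F$, taking the smallest such $c$. This gives a system.

*One round.* Fix a vertex $v$ and condition on all earlier rounds. Let $U$ be the set of heads of its uncovered arcs in $F$, and suppose $u=|U|>d/\lambda$. Put

$$y=\sqrt{u/d}\le1,\qquad s=\lceil\lambda y\rceil\le2\lambda y.$$

Let $N\le2d$ be $u$ plus the in-degree of $v$. Call a colour *useful* if it occurs exactly $s$ times in $U$ and on no in-neighbour of $v$. A given colour is useful with probability

$$P=\binom us\theta^s(1-\theta)^{N-s}\ge\Big(\frac{u\theta}{s}\Big)^se^{-2\theta N}\ge\Big(\frac y8\Big)^{2\lambda y}e^{-2\lambda}\ge e^{-7\lambda}=d^{-1/2}.$$

Here we used $y\ln(8/y)\le\ln8<\frac52$ for $0<y\le1$.

Since $1-2\theta\le(1-\theta)^2$, two given colours are both useful with probability at most $P^2(1-\theta)^{-2s}$. If $W$ counts the useful colours, then

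$$\Pr(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb E(W^2)}\ge\frac1{1/(qP)+(1-\theta)^{-2s}}\ge\frac12$$

for large $d$, because $qP\ge\sqrt d/\lambda$ and $\theta s\le\lambda^2/d$. Independently, $v$ is uncoloured with probability $\frac12$. So with probability at least $\frac14$, the round covers at least $s$ new arcs of $F$ leaving $v$.

*All rounds.* Call a round *good* for $v$ if it starts with $u\le d/\lambda$, or if it covers at least $\lambda\sqrt{u/d}$ new arcs of $F$ leaving $v$. In the second case $\sqrt u$ falls by at least $\lambda/(2\sqrt d)$. Initially $\sqrt u\le\sqrt d$, so $2q$ good rounds ensure $u\le d/\lambda$.

Each round is good with conditional probability at least $\frac14$. The number of good rounds thus stochastically dominates a binomial variable with mean $4q$, and is below $2q$ with probability at most $e^{-q/2}$.

This bad event depends only on the random choices at $v$ and its neighbours. It is therefore mutually independent of the bad events at all but at most $(d+d^3)^2$ other vertices. For large $d$, the Local Lemma gives an outcome in which every vertex has at most $d/\lambda\le q$ uncovered outgoing arcs in $F$.

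*The remaining arcs.* Split them into $q$ sets, each with at most one arc leaving any vertex. As $F$ is acyclic, each set is a forest directed towards its roots. Split each forest by the parity of the depth of the arcs' heads. Each part consists of disjoint stars directed towards their centres. One system covers it, with each centre as a set $Y_c$ and its leaves as $X_c$. We have used $18q$ systems in all. ∎

**Proof of Theorem 4.** It is enough to treat large $r$. Put $d=2r$. To remove the restriction on out-degrees, give each vertex the weight

$$w(v)=\sum_{j\ge0}d^{-j}\cdot\#\{\text{directed walks of length }j\text{ starting at }v\}.$$

Counting backwards from their ends, there are at most $mr^j$ walks of length $j$, so the series converges. We have $w(v)=1+d^{-1}\sum_{v\to u}w(u)$. Thus $w(v)\ge1$ and

$$\sum_{v\to u}w(u)<d\,w(v).\tag{2}$$

Rank the vertices by decreasing weight, with equal weights ranked arbitrarily. Let $F$ be the set of arcs that oppose this order. It is acyclic. By (2), each arc $v\to u$ of $F$ satisfies $w(v)\le w(u)<d\,w(v)$, and fewer than $d$ such arcs leave any vertex.

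For $i\ge0$, put $B_i=\{v:d^i\le w(v)<d^{i+2}\}$. Each arc of $F$ lies inside some $B_i$. By (2), out-degrees inside $B_i$ are less than $d^3$. Lemma 3, applied to the subgraph on $B_i$, covers its arcs of $F$ with $O(d/\log d)$ systems.

The sets $B_i$ with even $i$ are disjoint, so we can merge their systems, taking one from each set at a time. The same holds for odd $i$. Hence $O(r/\log r)$ systems cover $F$. ∎

The matching lower bound already holds for Cups. We combine Stearns's counting argument [13] with sub-cups like those in the 3SAT reduction of [11].

**Theorem 5.** *For each $r\ge2$, there is a Cup in which every candidate appears at most $r$ times, and for which no size $k\le r/(2\log_2(r+1))$ suffices. For $r=2$, there is such a Cup for which one order does not suffice.*

**Proof.** Let $T$ be a tournament on $r+1$ vertices. The candidates are the vertices of $T$, which are mutually tied, a guard $g_{ab}$ for each arc $a\to b$, and $p$. Candidate $p$ beats all vertices of $T$. Guard $g_{ab}$ beats $b$ and $p$, and loses to $a$. The other pairs are decided arbitrarily.

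For each arc $a\to b$, hold a sub-cup in which $a$ meets $b$ and the winner meets $g_{ab}$. Its winner is $a$ if the tie goes to $a$, and is the guard otherwise. Candidate $p$ appears once and must face the winners of the sub-cups in turn. So $p$ is elected exactly when all ties are broken according to $T$. Each vertex of $T$ appears $r$ times.

Panels of size $k$ induce at most $((r+1)!)^k$ tournaments on these vertices, including all those induced by smaller panels. If $1\le k\le r/(2\log_2(r+1))$, this is fewer than the total of $2^{r(r+1)/2}$, and we choose $T$ to be one that is missed. For $r=2$, we take the directed triangle. ∎

## 5 CONCLUSION

We have measured the power of non-transitive tie-breaking by the number of linear orders needed to match it. Table 1 collects the results.

| Rule | Smallest sufficient panel, in the worst case |
|---|---|
| Copeland | $3$ |
| Second order Copeland | $O(m/\log m)$, and at least $m^{1/50}$ for infinitely many $m$ |
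| One life | $1$ |
| Two lives | $3$ |
| $r\ge2$ lives | $\Theta(r/\log r)$ |

**Table 1.** The upper bound for second order Copeland follows from [7]. That one order suffices for ordinary Cups, but fails for Copeland and for Cups with repeated candidates, was observed in [11].

For Copeland and double elimination, requiring ties to follow the majority of three rankings removes no opportunity for control from a chair who chooses those rankings after seeing the votes. For second order Copeland, every fixed panel size removes some.

Three questions remain. We have not tried to optimize the exponent in Theorem 2, and its true value is unknown. Theorem 1(b) uses the fact that a draw and a win distribute the same total number of points, and we do not know whether a bounded panel produces every score vector when a draw is worth a third of a win, as in football. Finally, one can ask whether the orders in Theorem 1(a) can be chosen so that every tie is decided by two votes to one. For complete tie graphs, this is the conjecture of [14].
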